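# Generalization Bounds with the Randomness of a Single Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of $n$ independent examples, each generated from $b$ random bits, consumes $nb$ bits. We show that $b+\mathrm{poly}(n,\log b)$ bits suffice to retain the main distribution-free guarantees of statistical learning. These include the optimal Vapnik–Chervonenkis bound and the online-to-PAC bounds for arbitrary strongly convex regularizers. The generator is explicit, does not depend on the hypothesis class or the loss, and works against computationally unbounded learning algorithms. Its basic form adds independent low-rank noise to one random binary matrix. The proof expresses the generalization error through the regret in a sequence of auxiliary games, which we build from locally decodable codes. In contrast, a generator chosen at random needs $\Omega(nb)$ bits, and every generator with the correct marginals needs $b+\Omega(n)$.

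**Keywords:** generalization error, regret analysis, derandomization, samplers, locally decodable codes

## 1. Introduction

Consider a learning problem with instance space $\mathcal Z$, data distribution $\mu$, hypothesis class $\mathcal W$ and loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$. A learning algorithm receives a sample $S_n=(Z_1,\dots,Z_n)$ and draws its output from a distribution $P_{W_n|S_n}$ on $\mathcal W$. We are interested in the generalization error

$$
\mathrm{gen}(w,S_n)=\mathbb E_{Z'\sim\mu}\,\ell(w,Z')-\frac1n\sum_{t=1}^n\ell(w,Z_t)
$$

and in its average $\overline{\mathrm{gen}}$ over $w\sim P_{W_n|S_n}$.

For i.i.d. data, Lugosi and Neu [10] showed that $\overline{\mathrm{gen}}$ is the normalized regret of an online learner plus a martingale average. Since regret bounds are deterministic, they asked how much of the probabilistic model can be given up. Existing extensions to mixing processes [1, 14] assume that well-separated examples are nearly independent, either in total variation or uniformly over the loss class. We ask a more basic question: *how much randomness must a sample contain for these bounds to hold?*

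Suppose that one example is produced from $b$ uniform bits by an arbitrary map, such as a simulator. Composing the loss with this map, we may take $\mathcal Z=\{0,1\}^b$ with $\mu$ uniform, and we may append unused bits when convenient. A *generator* maps a uniform seed to a sample in $\mathcal Z^n$.

A short seed makes overfitting easy for an unrestricted learner, which can recover the seed. One might hope that restricting the hypothesis class repairs this for any reasonable generator, but it does not. For a typical generator with seed length $s$, a class of VC dimension $O(1+s/b)$ has generalization error close to one (Section 4.3). This suggests that the effective sample size can never be much larger than $s/b$.

Our main contribution is to show that this suggestion is false. We construct a generator with seed length

$$
b+O\big(\min\{n^3\sqrt b,\ n^5\log^9 b\}\big)
$$

such that, for every $d\ge1$ and every binary loss class of VC dimension $d$, with probability at least $1-\delta$,

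$$
\sup_{w\in\mathcal W}|\mathrm{gen}(w,S_n)|\le C\sqrt{\frac{d+\log(1/\delta)}{n}}.\tag{1}
$$

The same generator preserves the algorithm-dependent bounds that [10] obtains from strongly convex regularizers, for losses of bounded dual norm. It also preserves, up to a constant factor, every worst-case Rademacher bound of order $n^{-1/2}$. The version with seed length $b+O(n^3\sqrt b)$ does so for all slower polynomial rates as well. When $b$ exceeds a suitable polynomial in $n$, the entire sample thus has the entropy of $1+o(1)$ examples.

The construction views $\mathcal Z$ as a space of square matrices over $\mathbb F_2$. It draws one uniform matrix $X$ and sets $Z_t=X+E_t$, where the $E_t$ are independent and have low rank. To compare this noise with uniform noise, we increase its rank in stages. We show that the effect of each stage is *exactly* the conditional mean of the gap between test and training loss in a game with independent coin flips. These games are never played, so their randomness is free. They become longer as the rank grows, and their normalized regrets have a finite sum that does not depend on $b$.

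The closest earlier work concerns averaging samplers, which estimate the mean of a single function from few random bits [6, 15]. They extend to finite classes by a union bound, and to matrix-valued functions [5]. For VC dimension $d$, the union bound ranges over $2^{O(db)}$ functions and leads to seeds of order $db$. Since (1) is informative for $d$ up to order $n$, this route saves nothing if all classes are to be covered. To our knowledge, no generator with $o(nb)$ bits was known to satisfy (1) as $b\to\infty$.

The super-expanders of Lafforgue [9] and of Mendel and Naor [11] yield dimension-free estimates of means in Banach spaces of nontrivial type and in uniformly convex spaces, respectively. Such estimates iterate a contraction on a fixed space, and a general loss class provides no such space.

We borrow several ideas. Our auxiliary games are the conditional generalization games of [10], which use the supersample formalism of [13]. The use of locally decodable codes [7] to place large cubes in a geometric space appears in Briët, Naor and Regev [4]. Lemma 4 was suggested by the work of Applebaum and Arkis [2] on amortized secret sharing, and its proof uses the standard linearization of a matrix product. Section 4.1 adapts the zig-zag product [12].

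Section 2 develops the conversion and proves the main theorem. Section 3 derives generalization bounds from it. Section 4 shortens the seed, removes the assumption on rates, and proves lower bounds. Two standard tools are collected in the appendix.

**Notation.** We write $\langle P,c\rangle=\mathbb E_{W\sim P}\,c(W)$. For a signed measure $\nu$ on $\mathcal Z$, $\nu f$ is the integral of $f$. Markov kernels are composed from left to right. The constant $C$ is absolute, $C_\gamma$ depends only on $\gamma$, and both may change between occurrences.

## 2. Online-to-PAC Conversions for Low-Rank Noise

Each of our generators is specified by a Markov kernel $K$ on $\mathcal Z$. It draws $X\sim\mu$, and then draws $Z_1,\dots,Z_n$ independently from $K(X,\cdot)$. Given $X$, the data are therefore i.i.d., but from the wrong distribution. The following definition accounts for the difference.

**Definition 1.** A *$k$-round game* is a random triple $(X,\widehat S,I)$ with the following properties:

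- the *center* $X$ has law $\mu$;
- the *supersample* $\widehat S=(Z_t^{+1},Z_t^{-1})_{t\le k}$ takes values in $\mathcal Z^{2k}$;
- the signs $I$ are uniform on $\{-1,+1\}^k$ and independent of $\widehat S$.

The center may depend on $(\widehat S,I)$ in any way. The *gap* and the *drift* of the game are the signed measures

$$
G=\frac1k\sum_{t=1}^k\big(\delta_{Z_t^{-I_t}}-\delta_{Z_t^{I_t}}\big),\qquad D(x)=\mathbb E[G\mid X=x].
$$

A *certificate for $K$ with error $\xi$* is a finite list of games, with lengths $k_1,\dots,k_J$ and drifts $D_1,\dots,D_J$, such that

$$
\Big|\mu f-Kf(x)-\sum_{j=1}^J D_j(x)f\Big|\le\xi\qquad\text{for all }x\in\mathcal Z\text{ and }f:\mathcal Z\to[0,1].
$$

For a given certificate we write $\kappa_\gamma=\sum_{j=1}^J k_j^{-\gamma}$.

An online learner plays such a game knowing $\widehat S$, but not $X$. In round $t$:

1. the learner chooses a distribution $P_t$ on $\mathcal W$;
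2. it pays $\langle P_t,c_t\rangle$, where $c_t(w)=\ell(w,Z_t^{I_t})-\ell(w,Z_t^{-I_t})$;
3. it is told $I_t$.

We add a game with index $0$ and length $k_0=n$, played on the actual sample. Here the learner knows $X$, the cost is $c_t(w)=\ell(w,Z_t)-\mathbb E_{Z'\sim K(X,\cdot)}\ell(w,Z')$, and $Z_t$ is revealed after round $t$. In each game $j\ge0$, put

$$
\mathrm{regret}_j(P)=\sum_{t=1}^{k_j}\langle P_t-P,c_t\rangle,\qquad M_j=\frac1{k_j}\sum_{t=1}^{k_j}\langle P_t,c_t\rangle .
$$

Each $M_j$ is an average of martingale differences in $[-1,1]$. For $j\ge1$, this is because $c_t$ equals $I_t$ times a function of $\widehat S$. We realize games $1,\dots,J$ with the same center $X$ as the generator, conditionally independently of $S_n$ given $X$.

**Theorem 2.** *Suppose that $K$ has a certificate with error $\xi$. For any learning algorithm and any online learners, writing $P=P_{W_n|S_n}$,*

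$$
\left|\,\overline{\mathrm{gen}}-\Big(\frac{\mathrm{regret}_0(P)}n-M_0\Big)-\sum_{j=1}^J\mathbb E\Big[\frac{\mathrm{regret}_j(P)}{k_j}-M_j\,\Big|\,X,S_n\Big]\right|\le\xi .
$$

*Proof.* Let $f(z)=\langle P,\ell(\cdot,z)\rangle$. Then

$$
\overline{\mathrm{gen}}=\Big(Kf(X)-\frac1n\sum_{t=1}^n f(Z_t)\Big)+\big(\mu f-Kf(X)\big).
$$

In every game, $\mathrm{regret}_j(P)/k_j-M_j=-k_j^{-1}\sum_t\langle P,c_t\rangle$. For $j=0$ this is the first bracket, and for $j\ge1$ it is $G_jf$. Given $(X,S_n)$, the function $f$ is fixed and $G_j$ has mean $D_j(X)$. The certificate now accounts for the second bracket up to $\xi$. ∎

The difficulty is to find a kernel that uses little randomness and has a certificate made of long games. Let $\mathcal Z=\mathbb F_2^{m\times m}$. The *low-rank kernel* $K_r$ sends $x$ to

$$
x+AB^{\mathsf T},
$$

where $A,B\in\mathbb F_2^{m\times r}$ are independent and uniform. One step uses $2rm$ random bits. The next theorem is our main result.

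**Theorem 3.** *There is an absolute constant $r_*$ such that, whenever $r\ge r_*$ and $m\ge2r$, the kernel $K_r$ has a certificate with*

$$
\xi\le3\cdot2^{-r}\qquad\text{and}\qquad\kappa_\gamma\le C_\gamma\, r^{-5\gamma/8}\quad\text{for every }\gamma>0 .
$$

Neither bound depends on $m$. The proof uses the following form of locally decodable code.

An *$(N,q,\Delta)$-code* consists of a finite field $\mathbb F$ of characteristic two, a set $\Omega$ with $|\Omega|\log_2|\mathbb F|=\Delta$, and the following data. Each message $y\in\{0,1\}^N$ has a codeword $\varphi_y:\Omega\to\mathbb F$. Each index $i\le N$ has permutations $\pi_{i,1},\dots,\pi_{i,q}$ of $\Omega$ such that

$$
\sum_{a=1}^q\varphi_y(\pi_{i,a}(v))=y_i\qquad\text{for all }y\text{ and all }v\in\Omega.\tag{2}
$$

Such a code lets balls in the rank metric shatter $N$ points with a relative margin of order $1/q$.

**Lemma 4.** *Suppose that an $(N,q,\Delta)$-code exists, and let $r,r',m$ be integers with*

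$$
2q\Delta\le r<r'\le\min\{m,\ r+r/(4q)\}.
$$

*Then there are matrices $F_y,H_i\in\mathbb F_2^{m\times m}$ such that*

$$
\operatorname{rank}(F_y+H_i)=r+(r'-r)\,y_i\qquad\text{for all }y\in\{0,1\}^N\text{ and }i\le N.
$$

*Proof.* Regard $\mathbb F^\Omega$ as an $\mathbb F_2$-space of dimension $\Delta$. Let $\Phi_y$ be pointwise multiplication by $\varphi_y$, and let $T_{i,a}g=g\circ\pi_{i,a}$. Then $T_{i,a}\Phi_yT_{i,a}^{-1}$ is multiplication by $\varphi_y\circ\pi_{i,a}$, so (2) gives

$$
\sum_{a=1}^q T_{i,a}\Phi_yT_{i,a}^{-1}=y_i\,\mathrm{Id}_\Delta .
$$

The left side is the product of three matrices: the block row $(T_{i,a})_a$, the block diagonal matrix with $q$ copies of $\Phi_y$, and the block column $(T_{i,a}^{-1})_a$.

Take $e=\lfloor r/(2q\Delta)\rfloor\ge1$ diagonal copies of each factor. Since $e\Delta\ge r/(4q)\ge r'-r$, we may keep only the first $r'-r$ rows of the left factor and the first $r'-r$ columns of the right factor. This gives matrices satisfying

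$$
A_iC_yB_i=y_i\,\mathrm{Id}_{r'-r},
$$

where $C_y$ is square of order $p=eq\Delta\le r/2$. Consider the $m\times m$ matrix

$$
\begin{pmatrix}C_y&\mathrm{Id}_p&0\\ \mathrm{Id}_p&0&B_i\\0&A_i&0\end{pmatrix}\oplus\mathrm{Id}_{r-2p}\oplus0_{m-r'} .
$$

It has the form $F_y+H_i$, where $F_y$ contains only the block $C_y$.

A vector $(v_1,v_2,v_3)$ lies in the kernel of the first summand exactly when $v_1=B_iv_3$, $v_2=C_yB_iv_3$ and $y_iv_3=0$. That summand therefore has rank $2p+(r'-r)y_i$, which proves the claim. ∎

Let $\nu_r(x)$ be the uniform distribution on $\{z:\operatorname{rank}(z-x)=r\}$. The symmetries of the rank metric turn the single configuration of Lemma 4 into a statement about these distributions.

**Lemma 5.** *Under the assumptions of Lemma 4 with $N=2k$, there is a $k$-round game with drift $D(x)=\nu_{r'}(x)-\nu_r(x)$.*

*Proof.* Index the message coordinates by pairs $(t,\sigma)$, with $t\le k$ and $\sigma=\pm1$. Independently draw uniform signs $I$, a uniform matrix $Y$, and uniform invertible matrices $U,V$. Set

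$$
y_{t,\sigma}=\mathbf 1\{\sigma\ne I_t\},\qquad Z_t^\sigma=Y+UH_{t,\sigma}V,\qquad X=Y+UF_yV .
$$

The supersample is a function of $(Y,U,V)$, so it is independent of $I$. The center $X$ is uniform and independent of $(I,U,V)$, because $Y$ is. Thus we have a game.

In characteristic two,

$$
Z_t^\sigma=X+U(F_y+H_{t,\sigma})V .
$$

Left and right multiplication by invertible matrices acts transitively on the matrices of any given rank. Hence, conditionally on $(X,I)$, the point $Z_t^{I_t}$ has law $\nu_r(X)$ and the point $Z_t^{-I_t}$ has law $\nu_{r'}(X)$. ∎

**Lemma 6.** *Let $m\ge2r$, and let $r=r_1<r_2<\cdots$ be integers. Suppose that for each $j$ there is a $(2k_j,q_j,\Delta_j)$-code with*

$$
2q_j\Delta_j\le r_j\qquad\text{and}\qquad r_{j+1}\le r_j+r_j/(4q_j).
$$

*Then $K_r$ has a certificate with error $3\cdot2^{-r}$, consisting of one $k_j$-round game for each $j$ with $r_j<m$.*

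*Proof.* Let $\rho$ be the rank of a uniform $m\times m$ matrix, conditioned to be at least $r$. To define game $j$, first draw $\rho$.

- If $\rho>r_j$, use the game of Lemma 5 with ranks $r_j$ and $\min\{r_{j+1},\rho\}$.
- Otherwise, draw $X$ and $I$ independently and set every point of the supersample equal to $X$.

Given $\rho$, the center is uniform, and the signs are uniform and independent of the supersample. The mixture is therefore a game whose center is independent of $\rho$. Its drift is

$$
D_j(x)=\mathbb E\big[\nu_{\min\{r_{j+1},\rho\}}(x)-\nu_{\min\{r_j,\rho\}}(x)\big],
$$

and these drifts sum to $\mathbb E\,\nu_\rho(x)-\nu_r(x)$.

A list of $r$ uniform vectors in $\mathbb F_2^m$ is linearly dependent with probability at most $2^{r-m}\le2^{-r}$. Hence $\mathbb E\,\nu_\rho(x)$ is within $2^{-r}$ of $\mu$ in total variation. Likewise, $A$ and $B$ both have rank $r$ except with probability at most $2\cdot2^{-r}$. Conditionally on that event, $AB^{\mathsf T}$ is uniform among the matrices of rank $r$. So $K_r(x,\cdot)$ is within $2\cdot2^{-r}$ of $\nu_r(x)$. ∎

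*Proof of Theorem 3.* Set

$$
r_1=r,\qquad r_{j+1}=r_j+\lfloor r_j/\log^5r_j\rfloor,\qquad k_j=\lceil r_j^{3/4}\rceil .
$$

Reed–Muller codes satisfy the requirements of Lemma 6 for these parameters (Lemma 13 in the appendix). An interval $[u,2u)$ with $u\ge r$ contains at most $1+2\log^5(2u)$ of the $r_j$. Therefore

$$
\kappa_\gamma\le\sum_{i\ge0}\big(1+2\log^5(2^{i+1}r)\big)(2^ir)^{-3\gamma/4}\le C_\gamma\, r^{-5\gamma/8}.\qquad∎
$$

We make three comments before turning to applications.

**The basic generator.** Given $n$ and $b$, take $m=\lceil\sqrt b\rceil$ and $r=\max\{r_*,n^2\}$. Use $K_r$ if $m\ge2r$. Otherwise use independent uniform examples, which have the empty certificate and cost $m^2<2rm$ bits each. In both cases the seed length is at most

$$
m^2+2nrm=b+O(n^3\sqrt b).
$$

Each $Z_t$ has law $\mu$, and the certificate satisfies

$$
\kappa_\gamma\le C_\gamma\, n^{-5\gamma/4},\qquad\xi\le C\,2^{-n^2}.\tag{3}
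$$

**The role of local decoding.** A $k$-round game typically costs $k^{-1/2}$ in normalized regret, and it takes about $q$ games to double the rank. The argument therefore needs $q$ to be much smaller than $\sqrt k$. Reed–Muller codes make $q$ polylogarithmic in $k$ while keeping the rank polynomial in $k$.

**The role of worst-case analysis.** The supersamples in Lemma 5 are highly structured and look nothing like samples from $\mu$. Regret bounds apply to them because they hold for every sequence. Section 4.3 shows that bounds exploiting the particular distribution $\mu$ cannot, in general, survive derandomization.

## 3. Applications

The corollaries in this section apply to any kernel with a certificate. The rates we quote use (3).

### 3.1 Strongly convex regularizers

Let $h$ be a regularizer on distributions over $\mathcal W$ that is $\alpha$-strongly convex with respect to a norm $\|\cdot\|$, and let $P_1$ be its minimizer. We adopt the regularity conditions of [10, Section 3.2], under which Follow the Regularized Leader (FTRL) is well defined. With learning rate $\eta$, its regret against any $P$, on any cost sequence, is at most

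$$
\frac{h(P)-h(P_1)}\eta+\frac\eta{2\alpha}\sum_t\|c_t\|_*^2,\tag{4}
$$

where $\|\cdot\|_*$ is the dual norm [10, Appendix A.3].

**Corollary 7.** *Suppose that $\|\ell(\cdot,z)-\ell(\cdot,z')\|_*\le B$ for all $z,z'$, and fix $\eta>0$. With probability at least $1-\delta$, every learning algorithm satisfies*

$$
\overline{\mathrm{gen}}\le\big(1+\sqrt n\,\kappa_{1/2}\big)\left(\frac{h(P_{W_n|S_n})-h(P_1)}{\eta n}+\frac{\eta B^2}{2\alpha}+\sqrt{\frac{2\log(1/\delta)}n}\right)+\xi .
$$

*Proof.* All costs have dual norm at most $B$; in game $0$ this follows from convexity of the norm. Run FTRL in game $j$ with learning rate $\eta\sqrt{n/k_j}$. By (4),

$$
\frac{\mathrm{regret}_j(P)}{k_j}\le\sqrt{\frac n{k_j}}\left(\frac{h(P)-h(P_1)}{\eta n}+\frac{\eta B^2}{2\alpha}\right).
$$

Insert these bounds into Theorem 2. The remaining term is $-M_0-\sum_{j\ge1}\mathbb E[M_j\mid X]$, which does not depend on the learning algorithm. Hoeffding's lemma for martingales gives $\mathbb E e^{-\lambda M_j}\le e^{\lambda^2/(2k_j)}$, and Lemma 14 completes the proof. ∎

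The second factor in Corollary 7 is the bound that the same argument gives for independent data. For the basic generator, the first factor is $1+O(n^{-1/8})$.

For special regularizers such as the relative entropy, concentration for each fixed hypothesis is enough, and ordinary samplers apply. Corollary 7 needs no such structure, and the generator does not depend on $h$.

### 3.2 Uniform convergence

Because the signs are independent of the whole supersample, certificates also apply to classes that are not online learnable. Define the worst-case Rademacher complexity

$$
\mathcal R_k=\max_{z_1,\dots,z_k}\mathbb E\sup_{w\in\mathcal W}\Big|\frac1k\sum_{t=1}^kI_t\,\ell(w,z_t)\Big| .
$$

**Corollary 8.** *With probability at least $1-\delta$,*

$$
\sup_w|\mathrm{gen}(w,S_n)|\le2\mathcal R_n+2\sum_{j=1}^J\mathcal R_{k_j}+\big(n^{-1/2}+\kappa_{1/2}\big)\sqrt{2\log(1/\delta)}+\xi .
$$

*The same bound holds in expectation with the term involving $\delta$ omitted.*

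*Proof.* Write $f_w=\ell(w,\cdot)$, and put

$$
T_0=\sup_w\Big|Kf_w(X)-\frac1n\sum_{t=1}^n f_w(Z_t)\Big|,\qquad T_j=\sup_w|G_jf_w|\quad(j\ge1).
$$

The certificate and Jensen's inequality give

$$
\sup_w|\mathrm{gen}(w,S_n)|\le T_0+\sum_{j\ge1}\mathbb E[T_j\mid X]+\xi .
$$

By symmetrization, $\mathbb E[T_0\mid X]\le2\mathcal R_n$. By the triangle inequality, $\mathbb E[T_j\mid\widehat S]\le2\mathcal R_{k_j}$. This proves the bound in expectation.

Given $X$ or $\widehat S$, respectively, $T_j$ is a function of $k_j$ independent variables, each of which can change it by at most $2/k_j$. The bounded differences inequality [3, Section 6.1] yields

$$
\mathbb E e^{\lambda(T_j-2\mathcal R_{k_j})}\le e^{\lambda^2/(2k_j)}\qquad\text{for }\lambda\ge0 .
$$

Now apply Lemma 14. ∎

If $\mathcal R_k\le Ak^{-\gamma}$ for all $k$, the basic generator gives

$$
\mathbb E\sup_w|\mathrm{gen}(w,S_n)|\le\big(2+C_\gamma n^{-\gamma/4}\big)An^{-\gamma}+C\,2^{-n^2}.
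$$

Binary classes of VC dimension $d\ge1$ satisfy $\mathcal R_k\le C\sqrt{d/k}$ [3, Chapter 13], so (1) follows.

## 4. Extensions

### 4.1 Reducing the additional randomness

The noise in $K_r$ is specified by about $r\sqrt b$ bits. We now take those bits from the center itself, and refresh them recursively.

**Theorem 9.** *Let $\gamma\in(0,1/2]$ and $b\ge2$. There is an explicit generator with seed length*

$$
b+O\big(n^5(\log_2b)^{1+4/\gamma}\big)
$$

*whose examples each have law $\mu$ and whose kernel has a certificate satisfying (3) for every exponent in $[\gamma,1/2]$.*

*Proof.* Three operations turn the drift $D$ of a $k$-round game into the drift of another $k$-round game.

1. *Adding a coordinate.* Append the same independent uniform string to the center and to all points of the supersample.
2. *Forming $DQ$ for any kernel $Q$.* Pass each point of the supersample through $Q$, using independent randomness.
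3. *Forming $QD$ when $Q$ preserves $\mu$.* Draw $X\sim\mu$ and $X'\sim Q(X,\cdot)$. Then draw $(\widehat S,I)$ from its conditional law given that the original center equals $X'$. Since $X'$ is uniform, the law of $(\widehat S,I)$ is unchanged.

Applied to the remainder in a certificate, none of these operations increases its bound $\xi$.

Fix $r\ge r_*$. We define a kernel $K^{(b)}$ on $\{0,1\}^b$ that preserves the uniform distribution. If $b\le32r^2$, it resamples the whole state. Otherwise, let $m$ be the largest integer with $m^2+2rm\le b$, and let $b'=b-m^2$. Then

$$
m\ge2r,\qquad 2rm\le b'<2rm+2m+2r+1\le4r\sqrt b .
$$

Write a state as $(x,u)\in\mathbb F_2^{m\times m}\times\{0,1\}^{b'}$, and define three kernels:

- $H$ applies $K^{(b')}$ to $u$;
- $R$ replaces $u$ by a uniform string;
- $T$ replaces $x$ by $x+AB^{\mathsf T}$, where $A$ and $B$ are read from the first $2rm$ bits of $u$.

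All three preserve the uniform distribution. Set $K^{(b)}=HTH$. Regarding $\mu$ as a constant kernel, we have

$$
\mu-HTH=(\mu-RTR)+(R-H)TR+HT(R-H).
$$

The kernel $RTR$ applies $K_r$ to $x$ and independently resamples $u$. The first term is therefore represented by the certificate of Theorem 3, through operations 1 and 2. Each of the other two terms is represented by the certificate of $K^{(b')}$, through operations 1–3.

Let $L$ be the depth of the recursion. Each step replaces $b/(16r^2)$ by at most its square root, and the recursion stops once this ratio is at most $2$. Hence $2^L\le2\log_2b$.

The final certificate combines fewer than $2^L$ certificates from Theorem 3. For every $\gamma'>0$ it thus satisfies

$$
\kappa_{\gamma'}\le C_{\gamma'}\,r^{-5\gamma'/8}\log_2b,\qquad\xi\le6\cdot2^{-r}\log_2b .
$$

One step of $K^{(b)}$ uses at most $2^L\cdot32r^2\le64r^2\log_2b$ bits. Taking $r=\max\{r_*,\lceil n(\log_2b)^{1/\gamma}\rceil^2\}$ proves the theorem. ∎

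The choice $\gamma=1/2$ gives the seed length $b+O(n^5\log^9b)$ stated in the introduction.

### 4.2 Classes with arbitrary rates

With a slightly longer seed, no assumption on the rate of decay of $\mathcal R_k$ is needed.

**Corollary 10.** *Let $\varepsilon\in(0,1)$, $k\ge1$ and $b\ge C\,16^k(n/\varepsilon)^2$. There is a low-rank generator with seed length at most $(1+\varepsilon)b$ such that every loss class satisfies*

$$
\mathbb E\sup_w|\mathrm{gen}(w,S_n)|\le2\mathcal R_n+C\log(2n/\varepsilon)\,\mathcal R_k+2^{-k}.
$$

*Proof.* Take $m=\lceil\sqrt b\rceil$ and $r=\lfloor\varepsilon m/(4n)\rfloor\ge4^{k+1}$. The seed length is at most $(1+\varepsilon/2)m^2\le(1+\varepsilon)b$.

The Hadamard code $\varphi_y(v)=\sum_iy_iv_i$ on $\Omega=\mathbb F_2^{2k}$ is a $(2k,2,4^k)$-code, with permutations $v\mapsto v$ and $v\mapsto v+e_i$. Lemma 6 therefore applies with $r_{j+1}=\lfloor9r_j/8\rfloor$ and $k_j=k$. It produces $O(\log(m/r))=O(\log(2n/\varepsilon))$ games. The claim follows from Corollary 8. ∎

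### 4.3 Lower bounds

Consider any generator with seed length $s$, and assume $n^4\le2^b$. Its *memorizing class* has one hypothesis for each seed $w$. The loss of $w$ is zero on the points generated by $w$, and one elsewhere. A learner that outputs a seed consistent with its sample has generalization error at least $1-n2^{-b}$. Thus, for large $b$, the bound (1) forces this class to have VC dimension $\Omega(n)$.

**Proposition 11.** *Let $d$ be the VC dimension of the memorizing class.*

*(a) If every $Z_t$ is uniform, then $d\le s-b+\log_2n+1$.*

*(b) For a uniformly random map from seeds to samples, $d\le\lceil4s/b\rceil+1$ with probability at least $1-2^{-b/2}$.*

*Consequently, for large $n$, (1) requires $s\ge b+\Omega(n)$ in case (a) and $s=\Omega(nb)$ in case (b).*

*Proof.* In case (a), each point is generated by at most $n2^{s-b}$ seeds. A point in a shattered set of size $d$ is generated by at least $2^{d-1}$ seeds.

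In case (b), let $c=\lceil4s/b\rceil+1$. The probability that at least $c$ of $n$ independent uniform points fall in a given set of size at most $n$ is at most

$$
(n^22^{-b})^c\le2^{-bc/2}.\tag{5}
$$

A union bound over pairs of seeds shows that, except with probability $2^{-b/2}$, no two samples share $c$ points. No set of size $c+1$ can then be shattered. ∎

Estimate (5) also shows that every memorizing class has uniform deviation $O((1+s/b)/n)$, with high probability, on an i.i.d. sample from $\mu$. This is why distribution-specific guarantees cannot be preserved in general.

Finally, Corollary 10 with $k=n$ loses a factor $\log(2n/\varepsilon)$ relative to $\mathcal R_n$. Some loss of this kind is unavoidable. The proof uses the familiar fact that the logarithm of a metric on a few points is close to the logarithm of an ultrametric.

**Proposition 12.** *Suppose that every $Z_t$ is uniform and $s\le(1+\varepsilon)b$, where $0<\varepsilon\le1/6$ and $n\le2^{\varepsilon b}$. Put $L=1/(3\varepsilon)$. There is a loss class such that, for every seed, $\sup_w\mathrm{gen}(w,S_n)\ge1-2^{-b/2}$, although*

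$$
\mathcal R_n\le\frac2{\sqrt n}+\frac{\log(2n)}{\log L}.
$$

*Proof.* Join each seed to the points it generates, and let $\operatorname{dist}$ be the distance in this bipartite graph. Take the seeds as hypotheses, with

$$
\ell(w,z)=\min\Big\{1,\frac{\log\operatorname{dist}(w,z)}{\log L}\Big\}.
$$

The true seed has training loss zero. At most $n(n^22^{\varepsilon b})^j\le2^{(3j+1)\varepsilon b}$ points lie within distance $2j+1$ of a seed. Hence at most $2^{b/2}$ points lie within distance $L$, and the risk is at least $1-2^{-b/2}$.

To bound $\mathcal R_n$, fix $z_1,\dots,z_n$, and let $u=L^\tau$ with $\tau$ uniform on $[0,1]$. Then

$$
1-\ell(w,z_t)=\mathbb P\{\operatorname{dist}(w,z_t)\le u\}.
$$

Join two indices when their points are within distance $2u$. All indices with $\operatorname{dist}(w,z_t)\le u$ belong to one connected component $\Gamma(w,u)$, which we take to be empty if there are no such indices. Every point of this component is within distance $2nu$ of $w$. Therefore

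$$
0\le\mathbb P\{t\in\Gamma(w,u)\}-\big(1-\ell(w,z_t)\big)\le\frac{\log(2n)}{\log L}.
$$

For fixed $u$ the components are disjoint, so

$$
\mathbb E\max_\Gamma\Big|\sum_{t\in\Gamma}I_t\Big|\le\Big(\sum_\Gamma|\Gamma|\Big)^{1/2}=\sqrt n .
$$

Averaging over $u$, and adding $n^{-1/2}$ for the constant function $1$, gives the result. ∎

## 5. Conclusion

Distribution-free generalization bounds need far less randomness than the i.i.d. model supplies. The independent coin flips behind their proofs can be moved out of the data and into games that exist only in the analysis. This requires algebraic structure, since a random generator fails where low-rank noise succeeds.

The results are asymptotic. The constants are large, and the savings begin only when $b$ exceeds a polynomial in $n$. For the VC bound, the number of bits needed beyond the first example lies between $\Omega(n)$ and $O(n^5\log^9b)$. We do not know whether it can be made independent of $b$, or whether every generator with these guarantees must contain something like a locally decodable code.

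## Appendix A. Technical tools

### A.1 Reed–Muller codes

The following construction is standard; see [8]. We include it to verify the exact decoding property (2).

**Lemma 13.** *For every sufficiently large integer $r$, there is a $(2\lceil r^{3/4}\rceil,q,\Delta)$-code with $2q\Delta\le r$ and $4q\le\log^5r\le r$.*

*Proof.* Let $u$ be the largest integer with $(2u^5)^{u+2}\le r$, so that $\log r=(5+o(1))\,u\log u$. Choose a field $\mathbb F$ of characteristic two whose size $Q$ lies in $(u^5,2u^5]$, and a subset $\Lambda\subset\mathbb F$ of size $u^4$.

Index the message coordinates by $\Lambda^u$, and put $\Omega=\mathbb F^u$. Let $\varphi_y$ be the polynomial of degree less than $u^4$ in each variable that agrees with $y$ on $\Lambda^u$. Its total degree is at most $u^5-u\le Q-2$.

A univariate polynomial of degree at most $Q-2$ sums to zero over $\mathbb F$. In characteristic two, this gives

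$$
y_i=\varphi_y(i)=\sum_{a\in\mathbb F\setminus\{0\}}\varphi_y(i+av)\qquad\text{for every }v\in\Omega .
$$

Each map $v\mapsto i+av$ is a permutation. We thus have a code with $q=Q-1$ and $\Delta=Q^u\log_2Q$.

For large $r$, we have $2q\Delta\le Q^{u+2}\le r$ and $4q\le8u^5\le\log^5r\le r$. The message length is $u^{4u}=r^{4/5+o(1)}\ge2\lceil r^{3/4}\rceil$. Set the unused message coordinates to zero. ∎

### A.2 Sums of dependent subgaussian variables

**Lemma 14.** *Let $\sigma_0,\dots,\sigma_J>0$, and suppose that $\mathbb E e^{\lambda Y_j}\le e^{\lambda^2\sigma_j^2/2}$ for all $\lambda\ge0$ and all $j$. Let $Y_j'$ be either $Y_j$ or any conditional expectation of it, and put $\sigma=\sum_j\sigma_j$. Then, with probability at least $1-\delta$,*

$$
\sum_jY_j'\le\sigma\sqrt{2\log(1/\delta)} .
$$

*Proof.* By Jensen's inequality, $Y_j'$ satisfies the same moment bound as $Y_j$. Convexity of the exponential then gives

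$$
\mathbb E\exp\Big(\lambda\sum_jY_j'\Big)\le\sum_j\frac{\sigma_j}\sigma\,\mathbb E\exp\Big(\frac{\lambda\sigma Y_j'}{\sigma_j}\Big)\le e^{\lambda^2\sigma^2/2}.
$$

Apply Markov's inequality and optimize over $\lambda$. ∎
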